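\documentclass[preprint,amsmath,amssymb]{revtex4}

\def\eps{\varepsilon}
\def\tO{\tilde O}
\def\cL{\mathcal L}
\newcommand{\ha}{\frac{1}{2}}
\newcommand{\qed}{\hfill\rule{.07in}{.1in}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}

\title{A logarithmic return map and small amplitude chaos
near singular Hopf bifurcations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Systems with mixed-mode oscillations are often seen to pass through period
doubling and small amplitude chaos before they begin to spike. We derive such
behavior from the equations in two settings. The first is a smooth system with
one fast and two slow variables at a singular Hopf bifurcation, with time scale
ratio $\eps$. If an explicit coefficient is positive, then in a parameter window
of width $O(\eps)$, at a distance of order $\eps\log(1/\eps)$ from the
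bifurcation, the rescaled return map converges with all derivatives to the area
preserving recurrence $q_{n+1}-2q_n+q_{n-1}=\lambda-\log q_n$. For small $\eps$
this locates a period doubling up to $o(\eps)$ and yields horseshoes. If a second
explicit coefficient is negative, it also yields strange attractors for a set of
parameters of positive measure. No global return mechanism is needed. The second
setting is the three time scale neuronal model of Jalics, Krupa and Rotstein,
with sufficiently weak coupling of the fast variable to the intermediate one.
There the limit is the unimodal map $q\mapsto q+\lambda-\log q$. We prove that
the model has small amplitude strange attractors for small $\eps$, and in the
singular limit we locate the onset of spiking within the window at $\lambda=-1$.
\end{abstract}

\maketitle

\textbf{Subthreshold oscillations in neuronal and chemical models can become
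chaotic while their amplitude is still small. This paper explains how. A small
oscillation follows a repelling slow manifold for a time that depends on the
logarithm of its initial distance from that manifold. Meanwhile a slow variable
drifts, and the drift changes the distance at the start of the next oscillation.
For well separated time scales this feedback reduces to a simple map with a
logarithmic nonlinearity. Two numbers, computed from a few Taylor coefficients
at a singular Hopf point, give sufficient conditions for chaos to be present and
to be attracting.}

\section{Introduction}\label{sec-intro}

In many systems with several time scales, the route from rest to mixed-mode
oscillations (MMOs) begins with a Hopf bifurcation close to a fold of the
critical manifold \cite{review}. Simulations show that the small periodic orbit
can double its period and give way to chaos before spikes appear. This has been
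reported for chemical oscillators \cite{PSS,Koper} and for neurons
\cite{JKR,Zaks}. Jalics, Krupa and Rotstein \cite{JKR} met it in a three time
scale system derived from a model of an entorhinal cortex cell. They studied the
boundary between MMOs and pure spiking. They left open the other boundary, between
small amplitude dynamics and MMOs, and suggested that the chaos seen there is
connected with the unstable manifold of a saddle-focus.

The local setting for these observations is the singular Hopf bifurcation with
two slow variables \cite{Braaksma,G08}, whose singular limit is the folded
saddle-node of type II \cite{KW}. Guckenheimer \cite{G08} and Guckenheimer and
Meerkamp \cite{GM} computed period doubling curves in its normal form. Zaks
\cite{Zaks} found numerically that, for well separated time scales, the cascade
follows the scaling law of area preserving maps. The closest rigorous result is
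due to Kristiansen \cite{Kri}. He proved for analytic systems that the Hopf cycles
continue to canard cycles of size $O(1)$, and he pointed out that the period
doublings had not been treated rigorously. Chaos caused by canards has been
established in other slow-fast systems, notably the forced van der Pol equation
\cite{Haiduc}, but those constructions use large excursions to return
trajectories to the fold.

We show that the fold region produces chaos by itself. For a smooth system at a
singular Hopf point we define two coefficients, $K$ and $\ell$. If $K>0$, the
return map in a parameter window near $\mu=\frac16K\eps\log(1/\eps)$ converges,
after rescaling, to an area preserving family that is the same for all such
systems. For small $\eps$ we deduce an asymptotic formula for a period doubling
and the existence of horseshoes. If moreover $\ell<0$, we obtain strange
attractors for a set of parameters of positive measure, and infinitely many
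attracting periodic orbits for other parameters. If $K<0$, the corresponding
region contains only one periodic orbit. For the model of \cite{JKR} we prove
period doubling and the existence of strange attractors for every $b<0$, provided
that first the coupling $a>0$ and then $\eps$ are taken small. In the singular
limit of that model we also find where in the window the trajectory coming from
the super-slow manifold starts to spike.

Several ingredients are borrowed. Perturbation from an integrable system at the
fold is the standard approach to canards \cite{KS}, and was applied to return maps
of small loops by Krupa, Popovi\'c and Kopell \cite{KPK}. The coordinates $(x,u)$
below appear in \cite{BL}. Our limit maps are relatives of the separatrix map of
Hamiltonian dynamics \cite{Chirikov}, and the horseshoes are built in the spirit
of the anti-integrable limit \cite{AA}. The step from a homoclinic tangency to
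strange attractors is the theorem of Mora and Viana \cite{MV}. What is new is the
identification of the limit maps, the convergence to them with derivatives, and
the construction of their tangencies without computer assistance.

The paper is arranged as follows. Section \ref{sec-model} introduces the two
systems. In Section \ref{sec-analysis} we rescale the fold region, follow a
trajectory around one loop, and compute the limit of the return map (Theorem
\ref{thm-limit}). We then study the limit maps and return to the flows (Theorems
\ref{thm-B}--\ref{thm-onset}). Section \ref{sec-disc} discusses what remains open.
The Appendix contains estimates for the integrable system.

\section{The models}\label{sec-model}

\subsection{Model equations}

The three time scale model of \cite{JKR} is
\begin{equation}\tag{A}
\dot x=-y+x^2+D_1x^3,\qquad \dot y=\eps^2(x-z),\qquad
\dot z=\eps(\mu+ax+bz),
\end{equation}
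with $-b>a>0$. We write $\beta=-b$ and keep $\beta$ and $D_1$ fixed.

The second system has two time scales:
\begin{equation}\tag{B}
\eps\dot x=-y+x^2+\mathcal F,\qquad \dot y=x-z+\mathcal G,\qquad
\dot z=\mu+ax+bz+\mathcal H .
\end{equation}
Here $a,b$ are arbitrary constants, and $\mathcal F,\mathcal G,\mathcal H$ are
$C^\infty$ functions of $(x,y,z,\eps,\mu)$ near the origin. With
$\rho=|x|+|z|+|y|^{1/2}+|\eps|^{1/2}$ we assume
\[
\mathcal F=O(\rho^3+|\mu|\rho^2),\qquad
\mathcal G,\ \mathcal H=O(\rho^2+|\mu|\rho).
\]
Up to a linear change of variables and of $\mu$, this class contains the normal
form of a generic folded saddle-node of type II with a singular Hopf bifurcation,
including its higher order terms; see \cite{KW} and \cite[Eq.~(3)]{Kri}.

Let $f_0,f_1,f_2$ be the Taylor coefficients of $\eps x$, $x^3$, $xy$ in
$\mathcal F$. Let $g_0,g_1,g_2$ and $h_0,h_1,h_2$ be those of $\eps$, $x^2$, $y$
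in $\mathcal G$ and $\mathcal H$. Put $c=-(a+b)$ and
\begin{equation}\label{eq-Kl}
K=a(c+g_1+g_2)-h_1-h_2,\qquad \ell=3f_1+f_2+2a-2g_1-2g_2 .
\end{equation}
Two further constants only affect the position of the parameter window:
\[
w_0=g_0+\frac{a+g_1-g_2}{4}-\frac{4f_0+3f_1+f_2}{8},\qquad
\nu_0=cw_0+ag_0-h_0 .
\]

\subsection{Examples}\label{sec-ex}

The rescaled normal form of \cite{G08,GM} is
\begin{equation}\label{eq-GM}
X'=Y-X^2,\qquad Y'=Z-X,\qquad Z'=-\mu-AX-BY-CZ,
\end{equation}
with $A,C$ proportional to $\sqrt\eps$ and $B$ proportional to $\eps$. Reversing
the signs of $X$ and $Z$ gives
\[
\eps K=-(A^2+AC+B),\qquad \sqrt\eps\,\ell=-2A,\qquad \eps\nu_0=-A(A+C)/4 .
\]
The condition $K=0$ was found in \cite{GM} as the approximate location of canard
explosions.

The Koper model \cite{Koper,review}, with $k<0$ and $\eps_2>0$, is
\[
\eps_1\dot X=Y-X^3+3X,\qquad \dot Y=kX-2(Y+\sigma)+Z,\qquad
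\dot Z=\eps_2(\sigma+Y-Z).
\]
Set $x=3(X+1)$, $y=3(2-Y)$, $z=3(Z-k-4-2\sigma)/|k|$ and multiply time by $|k|$.
The result is (B) with $\eps=|k|\eps_1$, $\mu=3\eps_2(|k|-2-\sigma)/k^2$, $a=0$,
$f_1=-1/9$, $g_2=-2/|k|$ and $h_2=-\eps_2/k^2$. Thus $K>0$ always, and $\ell<0$
exactly when $k<-12$.

\section{Analysis of small amplitude chaos}\label{sec-analysis}

\subsection{Outline of the results}

We describe a point at the start of a small loop by two numbers $p$ and $q$, its
rescaled distances from the attracting and the repelling slow manifold. After one
loop the distance from the attracting manifold is almost exactly $q$. The gap $q-p$
between the two manifolds is controlled by a slow variable, whose change during
the loop turns out to be asymptotically affine in $\log q$. This leads to the maps
\begin{equation}\label{eq-L}
\cL_{J,\lambda}(p,q)=\bigl(q,\;q+J(q-p)+\lambda-\log q\bigr),\qquad q>0,
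\end{equation}
with Jacobian $J$. Throughout, $J=0$ for (A) and $J=1$ for (B).

The image of the line $p=0$ touches the line $q=0$ when
$\lambda=-1-\log(1+J)$. We will find homoclinic tangencies accumulating at this
value, and these give the strange attractors.

\subsection{Rescaling of the fold region}

In (A) we put $(x,y,z,\mu)=(\eps\bar x,\eps^2\bar y,\eps\bar z,\eps\bar\mu)$ and
multiply time by $\eps$, as in \cite{JKR}. Dropping the bars on the variables,
\begin{equation}\label{eq-resc}
x'=-y+x^2+\eps D_1x^3,\qquad y'=x-z,\qquad z'=\bar\mu+ax-\beta z .
\end{equation}
We set $\eps=0$ here until Theorem \ref{thm-A}. Define $\delta,u,w,\nu$ by
\[
\delta=a,\qquad u=y-x^2+\ha,\qquad z=\delta\Bigl(w+\nu+\frac x\beta\Bigr),\qquad
\bar\mu=\delta\Bigl(\frac1{2\beta}+\beta\nu\Bigr).
\]
Then
\begin{equation}\label{eq-RA}
x'=\ha-u,\qquad u'=2xu-\delta\Bigl(w+\nu+\frac x\beta\Bigr),\qquad
w'=-\beta w+\frac u\beta .
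\end{equation}

In (B) we put $\delta=\sqrt\eps$ and
$(x,y,z,\mu)=(\delta\bar x,\delta^2\bar y,\delta^2\bar z,\delta^2\nu)$, and divide
time by $\delta$. Dropping the bars,
\begin{equation}\label{eq-RB0}
x'=-y+x^2+\delta f,\qquad y'=x+\delta(g-z),\qquad z'=ax+\delta(\nu+bz+h).
\end{equation}
The functions $f,g,h$ have Taylor expansions in $\delta$ whose coefficients are
polynomials in $(x,y,z,\nu)$. Their leading terms are
\[
f_0x+f_1x^3+f_2xy,\qquad g_0+g_1x^2+g_2y,\qquad h_0+h_1x^2+h_2y .
\]
With $u=y-x^2+\ha$ and $w=z-ay$ we obtain
\begin{align}\label{eq-RB}
\begin{split}
x'&=\tfrac12-u+\delta f,\\
u'&=2xu+\delta(-w-ay+g-2xf),\\
w'&=\delta(\nu-cw-acy+h-ag).
\end{split}
\end{align}

In both cases let $L=\log(1/\delta)$. We work in the region
$|x|,|u|,|w|,|\nu|\le L^2$. A function is called $\tO(\delta^k)$ if it and each of
its partial derivatives in the state variables and $\nu$ are
$O(\delta^{k-\vartheta})$ for every $\vartheta>0$. Factors $L^C$ and
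$e^{C\sqrt L}$ are absorbed by this notation. In particular, the Taylor remainders
of order $k$ of $f,g,h$ are $\tO(\delta^k)$.

For $\delta=0$ and $u=e^s>0$, the first two equations of both systems become
\begin{equation}\label{eq-int}
x'=\ha-e^s,\qquad s'=2x,
\end{equation}
with first integral $E=x^2+e^s-s/2$. All nonconstant orbits are periodic. Let
$T(E)$ be the period, with $t=0$ at the minimum of $s$. Define
\[
I(E)=\int_0^Tx^2\,dt,\qquad M(E)=\frac{I(E)}{T(E)},\qquad
Q(E)=\frac1\beta\int_0^Te^{-\beta(T-t)}e^{s(t)}\,dt .
\]
Integrating the equation for $x$ gives $\int_0^Te^s\,dt=T/2$ and
$\int_0^Ty\,dt=I$. The next proposition is proved in the Appendix.

\begin{prop}\label{prop-int}
As $E\to\infty$,
\[
T=4\sqrt E+\frac{\log 4E+o(1)}{\sqrt E},\qquad
M=\frac E3+\frac{\log 4E}6-\ha+o(1),\qquad M'\to\frac13,
\]
and $T^{(k)}=O(E^{1/2-k})$, $M^{(k)}=O(E^{1-k})$ for all $k\ge0$. For fixed
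$\beta>0$,
\[
Q\sim\frac2\beta\sqrt E\,e^{-2\beta\sqrt E},\qquad
Q'\sim-2e^{-2\beta\sqrt E},\qquad Q^{(k)}=o(|Q'|)\quad(k\ge2).
\]
\end{prop}

\subsection{Approximate slow manifolds}

The trajectories of interest stay at a distance at least $\delta^{J+1+o(1)}$ from
the slow manifolds. Approximations of finite order are therefore sufficient.

\begin{prop}\label{prop-slow}
There are functions $\varphi_a(x,w,\nu)$ on $x\le1$ and $\varphi_r(x,w,\nu)$ on
$x\ge-1$, both $\tO(\delta)$, such that for each of them
$(u-\varphi)'=\tO(\delta^{J+2})$ on the surface $u=\varphi$. The gap
$d(w,\nu)=(\varphi_a-\varphi_r)|_{x=0}$ is
\begin{align}
d&=-\sqrt{2\pi}\,\delta\,(e^{\beta^2/2}w+\nu)&&\mbox{for (A)},\label{eq-dA}\\
d&=-\sqrt{2\pi}\,\delta\,(w-w_0)+\tO(\delta^2)&&\mbox{for (B)}.\label{eq-dB}
\end{align}
\end{prop}
{\bf Proof}
Call a function of $x$ tempered if it and all its derivatives are polynomially
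bounded. For tempered $r$, the equation $\ha\psi_x=(2x+\gamma)\psi+r$ has the
solutions
\[
\psi_a=2\int_{-\infty}^xe^{2(x^2-\xi^2)+2\gamma(x-\xi)}r(\xi)\,d\xi,\qquad
\psi_r=-2\int_x^\infty e^{2(x^2-\xi^2)+2\gamma(x-\xi)}r(\xi)\,d\xi
\]
on $x\le1$ and $x\ge-1$, respectively. In both integrals the exponent is at most
$-2(x-\xi)^2+C|x-\xi|$, so the solutions are polynomially bounded. By the equation
they are tempered. If $r$ is the same on both sides, then
\begin{equation}\label{eq-gap}
\psi_a(0)-\psi_r(0)=2\int_{-\infty}^\infty e^{-2\xi^2-2\gamma\xi}r(\xi)\,d\xi .
\end{equation}

For (A) let $\psi^\gamma$ be the solution with $r=-1$, and take
$\varphi=\delta(w\psi^\beta+\nu\psi^0+1/(2\beta))$. The terms of order $\delta$ in
$(u-\varphi)'$ cancel, and \eqref{eq-gap} gives \eqref{eq-dA}.

For (B) take $\varphi=\delta\varphi_1+\delta^2\varphi_2$. The terms of order
$\delta$ and $\delta^2$ cancel if $\ha\partial_x\varphi_j=2x\varphi_j+r_j$ for
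$j=1,2$. Here $r_1=-w-ay+g-2xf$, evaluated at $\delta=0$ and $y=x^2-\ha$. The
function $r_2$ is determined by $\varphi_1$, and is a polynomial in $(w,\nu)$ with
tempered coefficients. We solve both equations coefficient by coefficient. The
normalized weight $e^{-2x^2}$ has second moment $1/4$ and fourth moment $3/16$, so
the mean of $r_1$ is $w_0-w$. Now \eqref{eq-gap} gives \eqref{eq-dB}.\qed

\subsection{Passage around one loop}

Let $\Sigma=\{x=0,\ |u|<1/4\}$, and let $P$ be the first return map to $\Sigma$.
Since $x'>0$ on $\Sigma$, the map $P$ is a smooth diffeomorphism onto its image.
On $\Sigma$ put $v_a=u-\varphi_a$ and $v_r=u-\varphi_r$, so that $v_r-v_a=d$. A hat
denotes a value at the image point.

\begin{prop}\label{prop-loop}
For small $\delta$, the map $P$ is defined when
$\delta^{J+5/4}\le v_r\le\delta^{J+3/4}$ and $|w|,|\nu|\le L^{3/2}$. In terms of
$E=-\ha\log v_r$, $w$ and $\nu$, we have
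$\hat v_a=v_r(1+\tO(\delta^{1/2}))$ and
\begin{align*}
\hat w&=e^{-\beta T(E)}w+Q(E)+\tO(\delta^{1/2})&&\mbox{for (A)},\\
\hat w&=w+\delta T(E)\bigl[\nu-cw+h_0-ag_0-KM(E)\bigr]+\tO(\delta^{3/2})
&&\mbox{for (B)}.
\end{align*}
\end{prop}
{\bf Proof}
Choose a smooth $\chi(u)$ equal to $1$ for $u\le1/8$ and to $0$ for $u\ge1/4$. Put
$v=u-\chi(u)\varphi_r$ for $x\ge0$ and $v=u-\chi(u)\varphi_a$ for $x\le0$. The two
definitions agree for $u\ge1/4$, and each extends smoothly across $\Sigma$. Thus
$v=v_r$ when a trajectory leaves $\Sigma$, and $v=v_a$ when it returns.

The function $v'-2xv$ is $\tO(\delta)$. On $v=0$ it is $\tO(\delta^{J+2})$, by
Proposition \ref{prop-slow}. Integrating its derivative in $v$, we get
\begin{equation}\label{eq-v}
v'=(2x+\tO(\delta))v+\tO(\delta^{J+2}).
\end{equation}
Where $v\ge\delta^{J+3/2}$, the variable $s=\log v$ therefore satisfies
\[
x'=\ha-e^s+\tO(\delta^{1/2}),\qquad s'=2x+\tO(\delta^{1/2}).
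\]
These estimates include derivatives in $s$, because $\partial_s=v\partial_v$.

We compare this with the solution of \eqref{eq-int} that has the same initial
data, supplemented by $w'=-\beta w+e^s/\beta$ for (A) and by $w'=0$ for (B). Its
energy is $E+e^{-2E}=E+\tO(\delta^{1/2})$, and it satisfies $s\ge\log v_r$. The tube
of radius $1$ around it lies in the region where our estimates hold. In that tube
the Jacobian of the comparison field has norm at most $C(1+e^{s(t)})$, and the
higher derivatives are $O(L)$. Since $\int_0^Te^s\,dt=T/2=O(\sqrt L)$, Gronwall's
inequality on $[0,T+1]$ costs only a factor $e^{O(\sqrt L)}$. We apply it to the
difference of the two solutions, and then inductively to the variational
equations of each order. The difference is $\tO(\delta^{1/2})$ as a function of
time, the initial data and $\nu$.

The comparison orbit has $e^s\le1/3$ only during an initial and a final time
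interval. The true orbit can meet $\Sigma$ only during these intervals, and there
$x'\ge1/7$. Hence its first return is transverse and occurs at time
$T(E)+\tO(\delta^{1/2})$. At that time $s=\log v_r+\tO(\delta^{1/2})$, which is the
claim for $\hat v_a$. The formulas for $\hat w$ follow by integrating the last
equations of \eqref{eq-RA} and \eqref{eq-RB}. For (B) we use $\int_0^Ty\,dt=I$
and the definition of $K$.\qed

\subsection{The limit of the return map}

We now choose a reference energy $E_*$ and a rescaled parameter $\lambda$. For (A)
let
\[
\sqrt{E_*}=\frac\beta2+\Bigl(\ha\log\frac1{\sqrt{2\pi}\,a}\Bigr)^{1/2},\qquad
\theta=e^{-2\beta\sqrt{E_*}},\qquad
N=\frac{Q(E_*)}\theta\sim\frac{\sqrt{2\log(1/a)}}{\beta},
\]
and set
\begin{equation}\label{eq-muA}
\bar\mu=\frac a{2\beta}-a\beta e^{\beta^2/2}\theta\,(N+\lambda).
\end{equation}
For (B), with $K\ne0$, let
\[
\Lambda=\log\frac1{\eps|K|},\qquad
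e^{-2E_*}=\frac23\eps|K|\sqrt{\pi\Lambda},
\]
and set
\begin{equation}\label{eq-muB}
\mu=\eps\nu_0+\frac{\eps K}6
\Bigl(\Lambda+\ha\log\Lambda+\log\frac3{\sqrt\pi}-3-\lambda\Bigr).
\end{equation}
In both cases $\kappa=e^{-2E_*}$ equals $\delta^{J+1+o(1)}$. Since
$\partial_wd\ne0$, the functions
\[
p=v_a/\kappa,\qquad q=v_r/\kappa
\]
are coordinates on $\Sigma$.

\begin{thm}\label{thm-limit}
Fix a compact set of values $(p,q,\lambda)$ with $q>0$. The following limits hold
on it with all derivatives.
\begin{enumerate}
\item[(a)] For \eqref{eq-resc} with $\eps=0$, fixed $\beta>0$ and $\bar\mu$ given
by \eqref{eq-muA}, we have $P\to\cL_{0,\lambda}$ as $a\to0^+$.
\item[(b)] For (B) with $K\ne0$ and $\mu$ given by \eqref{eq-muB}, we have
\[
P(p,q)\to\bigl(q,\;2q-p+({\rm sign}\,K)(\lambda-\log q)\bigr)
\qquad\mbox{as }\eps\to0^+ .
\]
For $K>0$ the limit is $\cL_{1,\lambda}$.
\end{enumerate}
For an orbit of period $n$ of $P$ in this set, the product of the two multipliers
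is $\exp[-n(\beta+o(1))T(E_*)]$ in case (a), and
$\exp[n(\ell+o(1))\sqrt\eps\,I(E_*)]$ in case (b).
\end{thm}
{\bf Proof}
In this proof $o(1)$ includes derivatives in $(p,q,\lambda)$. We have
$E=E_*-\ha\log q$ and $\kappa(q-p)=d(w,\nu)$. We will see in each case that
$(E,w,\nu)$ lies in the range of Proposition \ref{prop-loop} and has bounded
derivatives in $(p,q,\lambda)$. That proposition then gives
$\hat p=q+\tO(\delta^{1/2})$.

(a) The definition of $E_*$ says that
$\kappa=\sqrt{2\pi}\,\delta e^{\beta^2/2}\theta$, and \eqref{eq-muA} says that
$\nu=-e^{\beta^2/2}\theta(N+\lambda)$. Hence \eqref{eq-dA} becomes
\begin{equation}\label{eq-wA}
q-p=N+\lambda-w/\theta .
\end{equation}
We use this identity at a point and at its image, and obtain
\begin{equation}\label{eq-PA}
\hat q=q+\lambda-\Psi(q)-e^{-\beta T(E)}(N+\lambda-q+p)+\tO(\delta^{1/2}),
\end{equation}
where $\Psi(q)=[Q(E_*-\ha\log q)-Q(E_*)]/\theta$. By Proposition \ref{prop-int},
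$\Psi(q)=\log q+o(1)$ and the last two terms are $o(1)$.

(b) Here $\nu=O(L)$. Since $\kappa=\tO(\delta^2)$, equation \eqref{eq-dB} gives
$w=w_0+\tO(\delta)$. Proposition \ref{prop-loop} then yields
\[
\hat w-w=\delta T(E)[\nu-\nu_0-KM(E)]+\tO(\delta^{3/2}).
\]
This is $\tO(\delta)$, so the remainder in \eqref{eq-dB} changes by only
$\tO(\delta^3)$ between $w$ and $\hat w$. Therefore
\begin{equation}\label{eq-PB}
\kappa\bigl[(\hat q-\hat p)-(q-p)\bigr]
=\sqrt{2\pi}\,\eps\,T(E)\,[KM(E)-\nu+\nu_0]+\tO(\delta^{5/2}).
\end{equation}
By Proposition \ref{prop-int} and the choice of $E_*$,
\[
6M(E_*)=\Lambda+\ha\log\Lambda+\log\frac3{\sqrt\pi}-3+o(1),\qquad
M(E)=M(E_*)-\frac16\log q+o(1).
\]
With \eqref{eq-muB}, the last bracket in \eqref{eq-PB} equals
$K(\lambda-\log q+o(1))/6$. Finally
$\sqrt{2\pi}\,\eps|K|\,T(E)/6=\kappa(1+o(1))$, which proves (b).

The product of the multipliers is the exponential of the integral of the
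divergence over the closed orbit. In case (a) the divergence is $2x-\beta$, and
$\oint x=\oint z=n\,o(1)$. In case (b) the divergence of \eqref{eq-RB0} is
$2x+\delta(3f_1x^2+f_2y+O(1))$. Since $\oint y'=0$ and $w=O(1)$,
\[
\oint x\,dt=\delta\oint\bigl((a-g_2)y-g_1x^2+O(1)\bigr)dt .
\]
Both $\oint x^2$ and $\oint y$ equal $nI(E_*)(1+o(1))$, while the period is
$o(nI(E_*))$. Collecting coefficients gives $\ell$.\qed

\subsection{Dynamics of the limit maps}

Orbits of $\cL_{1,\lambda}$ are the sequences $(q_{n-1},q_n)$ with
\begin{equation}\label{eq-rec}
q_{n+1}-2q_n+q_{n-1}=\lambda-\log q_n .
\end{equation}
We construct solutions by prescribing the set $Z$ of indices at which $q_n\le1$.
These are the loops with the longest canard segments. Let $\Omega(m_0,m_1)$ be the
shift space of sets $Z\subset\mathbb Z$, unbounded in both directions, whose
consecutive elements differ by at least $m_0$ and at most $m_1$.

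\begin{prop}\label{prop-horse}
For each $\lambda_+\ge-5$ there is an $m_0$ with the following property. For all
$\lambda\le\lambda_+$ and $m_1\ge m_0$, the map $\cL_{1,\lambda}$ has a compact
hyperbolic set on which it is conjugate to the shift on $\Omega(m_0,m_1)$. For
$\lambda_+=-5$ one can take $m_0=1$.
\end{prop}
{\bf Proof}
Put $\xi_-=\lambda_++6$. If $\lambda_+>-5$, choose $m_0$ with
$3(m_0-1)>e^{\xi_-}$. Choose $\xi_+>\xi_-$ with
$1+m_1^2(\xi_+-\lambda)<e^{\xi_+}$; this can be done uniformly on compact sets of
$\lambda$. Given $Z$, we use the unknowns
\[
\xi_n=q_n\in[0,1]\quad(n\in Z),\qquad
\xi_n=\log q_n\in[\xi_-,\xi_+]\quad(n\notin Z).
\]
For consecutive elements $i<j$ of $Z$, let $G(n,k)\ge0$ be the Green function of
the negative second difference with zero values at $i$ and $j$. Its row sums are
$G_n=(n-i)(j-n)/2$. Equation \eqref{eq-rec} is equivalent to $\xi=\Phi(\xi)$, where
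\begin{align*}
\Phi_n&=\exp(\lambda+2q_n-q_{n-1}-q_{n+1}),&&n\in Z,\\
\Phi_n&=\log\Bigl[\frac{(j-n)\xi_i+(n-i)\xi_j}{j-i}
+\sum_{i<k<j}G(n,k)(\xi_k-\lambda)\Bigr],&&i<n<j .
\end{align*}

The bracket is at least $6G_n\ge3(j-i-1)>e^{\xi_-}$, and it is less than
$e^{\xi_+}$. The corresponding row of $D\Phi$ has absolute sum at most
$(1+G_n)/(6G_n)\le1/2$.

For $n\in Z$ we have $\Phi_n\le e^{-3}e^{-q_{n\pm1}}$, with either sign. This is
immediate if $\lambda_+=-5$. Otherwise it holds because the other neighbor is at
least $e^{\xi_-}\ge\lambda_++5$. Since $qe^{-q}\le1$, this row of $D\Phi$ has
absolute sum at most $4e^{-3}<1/2$.

Thus $\Phi$ maps its domain into itself and contracts the supremum norm by $1/2$.
Its unique fixed point is a solution of \eqref{eq-rec}, bounded and bounded away
from zero uniformly in $Z$. The solution determines $Z=\{n:q_n\le1\}$. By uniqueness
and compactness it depends continuously on $Z$ in the product topology. This gives
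the conjugacy.

The linearization of \eqref{eq-rec} is
$\eta\mapsto(\eta_{n+1}-2\eta_n+\eta_{n-1}+\eta_n/q_n)_n$. It is obtained from
${\rm Id}-D\Phi$ by multiplying on both sides by block diagonal operators that are
bounded and have bounded inverses. It is therefore invertible on bounded
sequences, uniformly in $Z$. This property is equivalent to uniform hyperbolicity
\cite{AMB}.\qed

\medskip
We call a homoclinic tangency \emph{generic} if the splitting $D(t,\lambda)$ of the
two manifolds, as a function of position $t$ and parameter, satisfies $D=D_t=0$
and $D_{tt}D_\lambda\neq0$. Such a zero persists under $C^2$ small changes of $D$.

\begin{prop}\label{prop-tan}
Let $J\in\{0,1\}$, and let $U$ be a neighborhood of $-1-\log(1+J)$. There is a
compact set of values $(p,q,\lambda)$, with $q>0$, with the following property.
Every smooth family of diffeomorphisms that is sufficiently $C^3$ close to
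$\cL_{J,\lambda}$ on this set has a saddle periodic point with a generic homoclinic
tangency at some $\lambda\in U$.
\end{prop}
{\bf Proof}
\emph{The case $J=1$.} Let $\lambda\in[-2,-1]$ and $t\in[1/4,1]$, and take $m$
large. We apply the preceding contraction, with $\lambda_+=-1$ and $m_1=m$, on the
half line $n\ge1$. We prescribe $q_0=t$ and take $Z=\{1,m,2m,3m,\dots\}$. The first
row causes no difficulty, since $\Phi_1\le e^{1-q_2}$ and $q_2\ge e^5$. Denote the
resulting value of $q_1$ by $\psi(t,\lambda)$.

The first and second derivatives of $\Phi$ in $(\xi,t,\lambda)$ are bounded
independently of $m$. For $n\notin Z$ this holds because $\Phi_n$ is the logarithm of
an affine function and has bounded first derivatives. For $n\in Z$ it holds because
$q^ke^{-q}$ is bounded. Since $\|({\rm Id}-D\Phi)^{-1}\|\le2$, the first and second
derivatives of the fixed point are also bounded independently of $m$. Now
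\[
\psi=\exp(\lambda+2\xi_1-t-e^{\xi_2}),\qquad e^{\xi_2}\ge3(m-2).
\]
Hence $\psi\to0$ in $C^2$ as $m\to\infty$.

Let $q^*_n$ be the solution with $Z=m\mathbb Z$. It is a hyperbolic orbit of period
$m$, and $q^*_{-n}=q^*_n$ by uniqueness. The half line solutions satisfy
$q_n-q_n^*\to0$ uniformly in $(t,\lambda)$. Otherwise their shifts by multiples of
$m$ would accumulate at a second fixed point of $\Phi$ for $Z=m\mathbb Z$. So the arc
$\{(t,\psi)\}$ lies in the stable manifold of $(q_0^*,q_1^*)$.

Equation \eqref{eq-rec} is invariant under $n\mapsto-n$. Hence the arc
$\{(\psi,t)\}$ lies in the unstable manifold of $(q^*_{-1},q^*_0)$, and its image
$\{(t,2t-\psi+\lambda-\log t)\}$ lies in the unstable manifold of $(q_0^*,q_1^*)$.
The splitting is
\[
D(t,\lambda)=2t+\lambda-\log t-2\psi(t,\lambda).
\]
Without the last term, $D=D_t=0$ at $(t,\lambda)=(\ha,-1-\log2)$, where $D_{tt}=4$
and $D_\lambda=1$. For a large fixed $m$ there is thus a generic tangency with
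$\lambda$ in the interior of $U$. It persists for nearby families.

\emph{The case $J=0$.} Let $F(q)=q+\lambda-\log q$ with $-1<\lambda\le-0.95$. The
only critical point is the nondegenerate minimum $F(1)=1+\lambda$. The fixed point
$q_*=e^\lambda$ has multiplier $1-e^{-\lambda}<-1$. Let $r_-$ and $r_+$ be the
inverses of $F$ on $(0,1]$ and on $[1,\infty)$.

First we find a backward orbit from $1$ to $q_*$. Since $F(1+\lambda)>1$, the
decreasing map $r_-$ sends $[1+\lambda,1]$ into $(1+\lambda,1]$. An orbit of period
two of $F$ has the form $e^{\lambda\pm\zeta}$ with
$(\sinh\zeta)/\zeta=e^{-\lambda}/2>1.29$. This forces $\zeta>1$, so the orbit does
not lie in $(0,1]$. Hence $q_*$ is the only fixed point of the increasing map
$r_-^2$, and $t_n=r_-^n(1)\to q_*$. Also $t_n<1$ for $n\ge1$, so
$(F^n)'(t_n)\ne0$.

Next we make the forward orbit of $1$ land on $q_*$. Put
$y_k(\lambda)=r_+^k(q_*)$. We have $y_1>2$ because $F(2)<q_*$, and
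$y_{k+1}-y_k=\log y_{k+1}-\lambda>1$. Thus $y_k\ge k+1$ for $k\ge1$. From
\[
\partial_\lambda y_{k+1}=\frac{\partial_\lambda y_k-1}{1-1/y_{k+1}}
\]
we get $|\partial_\lambda y_k|\le(k+1)^2$ by induction. The value
$F^2(1)=1+2\lambda-\log(1+\lambda)$ is less than $3$ at $\lambda=-0.95$ and tends to
infinity as $\lambda\to-1$. So for each $k\ge2$ there is a $\lambda_k$ at which
$F^2(1)=y_k$. There $1/(1+\lambda_k)\ge e^{k+1}$. It follows that $\lambda_k\to-1$
and
\[
\partial_\lambda(F^2(1)-y_k)\le2-e^{k+1}+(k+1)^2<0 .
\]
Fix $k$ with $\lambda_k$ in the interior of $U$, and then fix $n$ large. The orbit
$1+\lambda_k,y_k,\dots,y_1,q_*$ avoids the critical point. By the chain rule,
$D(t,\lambda)=F^{n+k+3}(t)-q_*$ satisfies $D=D_t=0$ and $D_{tt}D_\lambda\ne0$ at
$(t_n,\lambda_k)$.

The fixed point $(q_*,q_*)$ of $\cL_{0,\lambda}$ is hyperbolic. Its local unstable
manifold is $\{(t,F(t))\}$, and its local stable manifold is $\{q=q_*\}$. These graphs
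vary continuously in $C^2$, jointly with the parameter, when the family is
perturbed; the stable manifold theorem does not require invertibility (cf.\
\cite[Ch.~6]{PT}). For a nearby family, apply $n+k+2$ iterates to the unstable graph
near $t=t_n$, and measure the vertical distance to the stable graph. This splitting
is $C^2$ close to $D$. The perturbed maps are diffeomorphisms, so the iterated curve
is regular, and we obtain a generic tangency.\qed

\subsection{Period doubling, horseshoes and strange attractors}

A \emph{strange attractor} of $P$ is a compact invariant set whose basin has
nonempty interior and which contains a dense orbit with a positive Lyapunov
exponent. We use the same name for its suspension under the flow. We need the
following known result.

\emph{Let a $C^\infty$ family of surface diffeomorphisms have, at $\lambda_0$, a
generic homoclinic tangency of a periodic saddle whose multipliers have a product
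of modulus less than one. Then every neighborhood of $\lambda_0$ contains a set of
positive Lebesgue measure for which there is a strange attractor. It also contains
an interval in which a residual set of parameters gives infinitely many periodic
sinks.}

The first assertion is due to Mora and Viana \cite{MV,Viana}, and the second to
Newhouse and Robinson \cite{Robinson,PT}. Both involve only a neighborhood of the
saddle and the homoclinic orbit. The linearizing coordinates assumed in
\cite{MV,PT} serve to rescale the return map to the quadratic family, and this
rescaling holds without them \cite{GST}.

\begin{thm}\label{thm-B}
Consider (B) with $K>0$, and parametrize $\mu$ by \eqref{eq-muB}. Fix a compact
interval $\mathcal I$ with $-\log4$ in its interior, a neighborhood $U$ of
$-1-\log2$, and a number $h_*<\log2$. The following hold for all sufficiently small
$\eps>0$.
\begin{enumerate}
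\item[(i)] There is a smooth branch of periodic orbits with one loop for
$\lambda\in\mathcal I$. It has a multiplier $-1$ at exactly one parameter, namely
\begin{equation}\label{eq-PD}
\mu_{PD}=\eps\nu_0+\frac{\eps K}6
\Bigl(\Lambda+\ha\log\Lambda+\log\frac{12}{\sqrt\pi}-3\Bigr)+o(\eps).
\end{equation}
Orbits with two loops bifurcate there into $\mu>\mu_{PD}$. If $\ell<0$, the one loop
orbit is attracting for $\mu<\mu_{PD}$ and is a saddle for $\mu>\mu_{PD}$.
\item[(ii)] For every $\lambda\in\mathcal I$, the return map has a compact hyperbolic
set of positive topological entropy. If also $\lambda\le-5$, the entropy exceeds
$h_*$.
\item[(iii)] If $\ell<0$, there is a strange attractor for a set of $\lambda\in U$ of
positive measure. There are infinitely many attracting periodic orbits for a
residual subset of some interval in $U$. If $\ell>0$, the same is true for the time
reversed flow.
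\end{enumerate}
On all these invariant sets $x^2$, $y$ and $z$ are $O(\eps\log(1/\eps))$ in the
original variables.
\end{thm}
{\bf Proof}
We prove (i) for both values of $J$. At the fixed point $p=q=e^\lambda$ of
\eqref{eq-L},
\[
\det(D\cL-{\rm Id})=e^{-\lambda},\qquad \det(D\cL+{\rm Id})=2+2J-e^{-\lambda}.
\]
By Theorem \ref{thm-limit} the fixed point continues to $P$. Along the resulting
branch $\det(DP+{\rm Id})$ has a single, simple zero, at
$\lambda=-\log(2+2J)+o(1)$. For $J=1$ this is \eqref{eq-PD}.

Orbits of period two solve $P(X_1)=X_2$, $P(X_2)=X_1$, a system that is symmetric
under the exchange of $X_1$ and $X_2$. For the limit map, the kernel at the
bifurcation is one dimensional. The nontrivial solutions are
$q=e^{\lambda\pm\zeta}$ with $e^{-\lambda}=(2+2J)(\sinh\zeta)/\zeta$, that is,
\[
\lambda=-\log(2+2J)-\zeta^2/6+O(\zeta^4).
\]
The Lyapunov--Schmidt reduced equation is therefore a nondegenerate symmetric
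pitchfork, and it persists for $P$. If $\ell<0$, then $0<\det DP<1$ at the fixed
point, by Theorem \ref{thm-limit}. The signs of the two determinants above then give
the stability.

For (ii), the entropy of $\Omega(m_0,m_0+1)$ is positive. The entropy $h$ of
$\Omega(1,m_1)$ solves $\sum_{j=1}^{m_1}e^{-jh}=1$, so it exceeds $h_*$ for large
$m_1$. The hyperbolic sets of Proposition \ref{prop-horse} persist under $C^1$ small
perturbations, uniformly for $\lambda$ in a compact interval.

For (iii), Proposition \ref{prop-tan} and Theorem \ref{thm-limit} give a generic
tangency of $P$ in the interior of $U$. The product of the multipliers of the saddle
is less than one if $\ell<0$, and greater than one if $\ell>0$. We apply the result
quoted above to $P$ or to $P^{-1}$, respectively.

The last statement holds because $E=O(L)$ and $w=O(1)$ on all the loops
involved.\qed

\begin{rem}
{\rm The sign of $K$ matters. For $K<0$ the limit recurrence is
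$q_{n+1}-2q_n+q_{n-1}=\log q_n-\lambda$. Suppose a solution is bounded and bounded
away from zero. Evaluating the recurrence near the supremum and the infimum gives
$\sup q_n\le e^\lambda\le\inf q_n$. So the solution is the fixed point, which is a
hyperbolic saddle. Now fix any compact neighborhood of this point in $q>0$. The
maximal invariant set of $P$ in it shrinks to the point as $\eps\to0$. For small
$\eps$ it is therefore a single saddle.}
\end{rem}

\begin{rem}
{\rm For \eqref{eq-GM} with $(A,B,C)=(-0.05,0.001,0.1)$, Section \ref{sec-ex} gives
$\eps K=0.0015$ and $\eps\nu_0=0.000625$. Formula \eqref{eq-PD} without its error
term predicts $\mu_{PD}\approx0.00221$. The value computed in \cite[Sec.~2]{GM} is
$0.002191$. The orbit is reported there to be repelling when it doubles, in
agreement with $\ell>0$.}
\end{rem}

\begin{thm}\label{thm-A}
Fix $b<0$, $D_1$, a compact interval $\mathcal I$ with $-\log2$ in its interior, and
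a neighborhood $U$ of $-1$. There is an $a_0>0$, and for each $0<a<a_0$ an
$\eps_0(a)>0$, with the following property. Let $0<\eps<\eps_0(a)$, and consider (A)
with $\mu=\eps\bar\mu$, where $\bar\mu$ is given by \eqref{eq-muA}.
\begin{enumerate}
\item[(i)] For $\lambda\in\mathcal I$ there is a branch of one loop periodic orbits.
As $\mu$ increases it loses stability in a period doubling.
\item[(ii)] For a set of $\lambda\in U$ of positive measure there is a strange
attractor on which $|x|=O(\eps\sqrt{\log(1/a)})$. For a residual subset of some
interval in $U$ there are infinitely many attracting periodic orbits.
\end{enumerate}
\end{thm}
{\bf Proof}
For fixed $a$, system \eqref{eq-resc} is a regular perturbation of its $\eps=0$ limit
on compact sets. By Theorem \ref{thm-limit}(a), its return map is as close as we wish
to $\cL_{0,\lambda}$ in any $C^r$ norm, if first $a$ and then $\eps$ are small. In
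particular $0<\det DP<1$ at its periodic orbits. The arguments for parts (i) and
(iii) of Theorem \ref{thm-B} now apply with $J=0$.\qed

\subsection{Transition from small amplitude dynamics to spiking}

Consider again \eqref{eq-resc} with $\eps=0$. It was shown in \cite[Secs.~III\,E and
III\,F]{JKR} that the super-slow manifold, which collects trajectories after a spike,
is represented in this system by a special solution $\gamma_{\bar\mu}$. As
$t\to-\infty$ this solution satisfies $x\to-\infty$, $y=x^2+O(1)$ and
$z=ax/\beta+O(1)$, so $u$ and $w$ stay bounded. We say that $\gamma_{\bar\mu}$
\emph{spikes} if $x\to+\infty$ in finite time.

\begin{thm}\label{thm-onset}
Fix $b<0$, let $\eps=0$, and parametrize $\bar\mu$ by \eqref{eq-muA}.
\begin{enumerate}
\item[(i)] Fix a compact subset of $(-1,\infty)$. If $a$ is sufficiently small, then
$\gamma_{\bar\mu}$ is bounded in forward time for all $\lambda$ in this set.
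\item[(ii)] Fix $\lambda_1<\lambda_2<-1$. If $a$ is sufficiently small, then for a
nonempty open set of $\lambda\in(\lambda_1,\lambda_2)$ the solution $\gamma_{\bar\mu}$
spikes, after $(1+o(1))N/\log N$ small loops.
\end{enumerate}
\end{thm}
{\bf Proof}
We first find where $\gamma_{\bar\mu}$ meets $\Sigma$. On a time interval
$(-\infty,t]$ on which $x\le-1$, variation of constants in \eqref{eq-RA} gives
\[
\sup|w|\le\beta^{-2}\sup|u|,\qquad
\sup|u|\le\tfrac12\delta\,(\sup|w|+|\nu|+1/\beta).
\]
Hence $u,w=O(\delta)$ and $x'=\ha+O(\delta)$. These bounds extend over the bounded time
needed to pass from $x=-1$ to $x=0$. Integrating \eqref{eq-v} from $x=-L$ to $x=0$
gives $|v_a|\le\delta^{2-o(1)}$. By \eqref{eq-wA}, the first intersection with $\Sigma$
has $p=o(1)$ and $q=N+\lambda+o(1)$.

Fix $\alpha>0$. The derivation of \eqref{eq-PA} is valid in the larger region
$|p|\le2L$, $\alpha\le q\le L$. Together with Proposition \ref{prop-int} it gives,
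uniformly there,
\begin{equation}\label{eq-large}
\hat p=q+o(1),\qquad \hat q=q+\lambda-\Psi(q)+o(1/L),\qquad q\Psi'(q)=1+o(1).
\end{equation}
Note that $\Psi(1)=0$ and that $\Psi$ does not depend on $\lambda$.

(i) Take $\alpha=\ha\min(1+\lambda)$, and recall that $F(q)=q+\lambda-\log q$. For a
large constant $R$ we have $2\alpha\le F\le R-1$ on $[\alpha,R]$. For $R\le q\le L$,
estimate \eqref{eq-large} gives $\alpha<\hat q<q$. So for small $a$ the region is
forward invariant under $P$. It contains the first intersection, since
$N=O(\sqrt L)$.

(ii) Let $Y_k(\lambda)=r_+^k(1)$ be the preimages of the critical point under the
increasing branch of $F$. They decrease with $\lambda$ and tend to infinity with $k$.
Fix $k$ so large that $R=Y_k(\lambda_1)$ satisfies $R>4$ and
\[
(\lambda_2-\lambda_1)R/4>2\log R+|\lambda_1| .
\]
Define $z_0=N+\lambda$ and $z_{j+1}=z_j+\lambda-\Psi(z_j)$. Let $n$ be the first index
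with $z_n(\lambda_1)<R$. The steps have length $(1+o(1))\log z_j+|\lambda|$, so
$n=(1+o(1))N/\log N$. We have
\[
\partial_\lambda z_{j+1}=1+(1-\Psi'(z_j))\,\partial_\lambda z_j,\qquad
0<\Psi'\le2/R\quad\mbox{on }[R,L].
\]
By induction, for $\lambda\in[\lambda_1,\lambda_2]$ we get $z_j\ge R$ for $j<n$, and
$\partial_\lambda z_j\ge\min(j/2,R/4)$ for $j\le n$. Also
$z_n(\lambda_1)\ge R-2\log R-|\lambda_1|$. For small $a$ it follows that
\[
z_n(\lambda_1)<Y_k(\lambda_1),\qquad z_n(\lambda_2)>R>Y_k(\lambda_2).
\]
So $z_n(\lambda)=Y_k(\lambda)$ for some intermediate $\lambda$, and
$|z_n-Y_k|<1/L$ on a nonempty open set.

Since $0<1-\Psi'<1$ for $q\ge2$ and $n\le L$, the errors in \eqref{eq-large} add up to
$o(1)$. On this open set the solution therefore has $q=Y_k+o(1)$ after $n$ loops. After
$k+1$ further loops it has $q=1+\lambda+o(1)<0$.

From that point on, \eqref{eq-v} gives $(\log|v|)'=2x+O(\delta^{1/3})$, and
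$1/4\le x'\le2$, until $v=-1$. This happens at a value of $x$ of order $\sqrt L$, with
$w=O(1)$. Afterwards, as long as $u$ decreases, the last equation of \eqref{eq-RA} gives
$w\ge-C|u|$. The second equation then gives $u'\le xu<0$, so $u$ keeps decreasing.
Consequently $x'\ge1$ and $x''=-u'\ge xx'/2$. Integrating, $x'-x^2/4$ is nondecreasing,
and $x\to+\infty$ in finite time.\qed

\section{Discussion}\label{sec-disc}

Under the open conditions $K>0$ and $\ell<0$, a singular Hopf bifurcation with two slow
variables is accompanied by strange attractors that shrink to the bifurcation point as
$\eps\to0$. The Koper model with $k<-12$ is one example. The conditions are local, so
they can be checked in a biophysical model with one fast and two slow variables
without any knowledge of its spikes.

The proofs also separate this mechanism from the Shilnikov scenario considered in
\cite{JKR}. Our invariant sets consist of canard loops that stay away from the
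equilibrium, and no homoclinic orbit to the equilibrium is used. For (B), the
contraction or expansion of area per loop is only
$O(\sqrt\eps\log^{3/2}(1/\eps))$, which accounts for the nearly conservative
behavior seen in \cite{Zaks}. For (A), the variable $w$ relaxes during each loop and
the limit is one dimensional. There the strange attractors occur arbitrarily close to
$\lambda=-1$, the value at which the minimum of $F$ reaches the repelling slow manifold
and spiking becomes possible.

Several questions remain. Theorems \ref{thm-A} and \ref{thm-onset} need small $a$, and
we do not claim them for the value $a\approx0.43$ obtained in \cite{JKR} from the
neuronal model. We have not proved that our one loop orbits lie on the branch of
\cite{Kri}, or that the doubling \eqref{eq-PD} starts an infinite cascade with a
particular scaling. Attractors obtained from a tangency may have small basins, and it
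would be useful to know when they fill the whole trapping region. Finally, we expect
the horseshoes of (B) to survive on an interval of $\mu$ whose length is independent of
$\eps$. A proof would require control of canard segments much longer than those treated
here.

\section{Appendix}

\subsection{Proof of Proposition \ref{prop-int}}

Let $s_-(V)<s_+(V)$ be the solutions of $e^s-s/2=V$, and put $\omega=s_+-s_-$. Since
$s'=2x$,
\[
T=\int^E(E-V)^{-1/2}\,d\omega(V),\qquad I=\int^E(E-V)^{1/2}\,d\omega(V),\qquad
I'=T/2 .
\]
As $V\to\infty$ we have $\omega=2V+\log V+o(1)$ and
$\omega'=2+1/V+O(V^{-2}\log V)$. Hence
\[
d\omega=2\cdot1_{V>0}\,dV+1_{V>1}\,dV/V+d\varrho,
\]
where $\varrho$ is a finite signed measure of total mass zero. We have
$\int_0^E(1-V/E)^{\pm1/2}d\varrho\to0$, by dominated convergence on $[0,E/2]$ and the
bound on the density on $[E/2,E]$. The other two terms can be integrated explicitly.
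This gives the stated formula for $T$, and
\[
I=\tfrac43E^{3/2}+\sqrt E\,(\log4E-2+o(1)).
\]
Division gives the formula for $M$.

For the derivatives we measure time from the maximum of $s$, and put $v=e^s$. Since $v$
is even in $t$,
\[
Q=\beta^{-1}e^{-\beta T/2}C_\beta,\qquad T=2C_0,\qquad
C_\beta(E)=2\int_0^{T/2}\cosh(\beta t)\,v\,dt .
\]
Let $\tau=\sqrt E\,t$. We claim that $v\le CEe^{-\tau/3}$ on $[0,T/2]$. While $v\ge E/2$
we have $x'\le(1-E)/2$ and $|x|\le\sqrt E$, so this stage ends at $\tau=O(1)$. After
that, while $s\ge-E$, we have $x^2\ge E/2-1$ and so $s'\le-\sqrt E$. When $s<-E$, the
claim follows from $T/2\le3\sqrt E$.

The function $s$ solves $s''=1-2v$ with $s(0)=s_+(E)$ and $s'(0)=0$. Let
$s_k=\partial_E^ks$ at fixed $t$, for $k\ge1$. Then $s_k(0)=O(E^{-k})$, $s_k'(0)=0$, and
\[
\frac{d^2s_k}{d\tau^2}=-\frac{2v}E\,(s_k+B_k),
\]
where $B_k$ is a sum of products of $s_1,\dots,s_{k-1}$ whose indices add up to $k$. We
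integrate twice and apply Gronwall's inequality to $|s_k|/(1+\tau)$. By induction,
$|s_k|\le CE^{-k}(1+\tau)$, and therefore
\[
|\partial_E^kv|\le CE^{1-k}(1+\tau)^ke^{-\tau/3}.
\]

All derivatives of $x$ and $s$ in $(t,E)$ are thus polynomially bounded in $E$. So are
the derivatives of $T$, because $x(T/2,E)=0$ and $x'(T/2,E)\to\ha$. When $C_\beta$ is
differentiated, each boundary term contains the factor $v(T/2)=O(e^{-2E})$ and is
negligible. The integral terms give
\[
C_\beta^{(k)}=O(E^{1/2-k}),\qquad C_\beta-C_0=O(E^{-1/2}).
\]
The case $\beta=0$ proves the bounds on $T^{(k)}$. With $I'=T/2$ they imply the bounds on
$M^{(k)}$.

We now know that $T\sim4\sqrt E$ and $T''=O(E^{-3/2})$. Taylor's formula on
$[E,(1+\vartheta)E]$, with $\vartheta$ arbitrarily small, gives $T'\sim2/\sqrt E$. Hence
$M'=\ha-IT'/T^2\to1/3$. Finally,
\[
C_\beta\sim2\sqrt E,\qquad (\log Q)'\sim-\beta/\sqrt E,\qquad
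(\log Q)^{(k)}=O(E^{-3/2})\quad(k\ge2).
\]
Together with $T=4\sqrt E+o(1)$, these give the statements about $Q$.\qed

\end{document}
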